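\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{mainresult}{Main Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Spread Dimension of a Random Sample at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dunne showed that the dimension $n$ of a smooth manifold can be recovered from Willerton's \emph{spread} of finite subsets, by letting first the number of points and then the scale tend to infinity. We determine the spread dimension of $N$ random points uniformly over all scales. The result holds on compact Lipschitz manifolds, and on more general rectifiable spaces, for every density with integrable logarithm. We show that this integrability condition is sharp.

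It follows that a growing scale $t$ recovers the dimension exactly when $t=o(N^{1/n})$, and that such a scale can be read from the data. On smooth manifolds we find the leading terms of the error. We also find the limit of the peak of the spread dimension, which has been proposed as an estimator and in general exceeds $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

The spread of a metric space, due to Willerton \cite{Willerton}, counts the points that can be told apart at a given scale. Its growth rate is the spread dimension. Dunne \cite{Dunne23} proposed using this growth rate to estimate the intrinsic dimension of data, and justified the proposal by an iterated limit.

A dataset has a fixed size, and the method consists of inspecting its spread dimension over the whole range of scales. An iterated limit does not describe this graph or say which part of it to trust. In this paper we describe the whole graph.

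\subsection{The Spread of a Random Sample}

\begin{defn}
Let $\xi$ be a non-zero finite Borel measure on a compact metric space $(M,d)$. For $t\geq0$ put
\[
S_\xi(t,x)=\int e^{-td(x,y)}\dee\xi(y),\qquad
T_\xi(t,x)=\int t\,d(x,y)\,e^{-td(x,y)}\dee\xi(y).
\]
The \emph{spread} is $\sigma_\xi(t)=\int S_\xi(t,x)^{-1}\dee\xi(x)$. The \emph{(instantaneous) spread dimension} is
\[
\G\sigma_\xi(t)=\frac{D_\xi(t)}{\sigma_\xi(t)},\qquad\text{where}\qquad
D_\xi(t)=t\,\sigma_\xi'(t)=\int\frac{T_\xi(t,x)}{S_\xi(t,x)^2}\dee\xi(x).
\]
For $t>1$ we also write $\F\sigma_\xi(t)=\ln\sigma_\xi(t)/\ln t$.
\end{defn}

Multiplying $\xi$ by a constant does not change its spread. Throughout, $\mu$ is a probability measure and $X_1,X_2,\dots$ are independent points with law $\mu$. We abbreviate
\[
\sigma=\sigma_\mu,\qquad D=D_\mu,\qquad \varphi=S_\mu,\qquad \tau=T_\mu .
\]
We write $\sigma_N$ and $D_N$ when $\xi=\xi_N=\sum_{i\leq N}\delta_{X_i}$. Thus
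\[
\sigma_N(t)=\sum_{i=1}^N\frac1{S_i},\qquad D_N(t)=\sum_{i=1}^N\frac{T_i}{S_i^2},
\]
where $S_i=S_{\xi_N}(t,X_i)\geq1$ and $T_i=T_{\xi_N}(t,X_i)$. These quantities depend only on the distances between the sample points.

\subsection{Intrinsic Dimension and the Choice of Scale}

Willerton computed the large-scale asymptotics of the spread of a closed Riemannian manifold \cite[Theorem 7]{Willerton}. For a compact smooth $n$-manifold in $\R^m$, with Euclidean distance and uniform measure, Dunne deduced that $\F\sigma(t)\to n$ \cite[Theorem 2.13]{Dunne23}. This gives $\G\sigma(t)\to n$ provided the limit exists. Dunne also showed that, at each fixed $t$, both quantities are approximated by taking one point from each part of a fine partition into sets of equal measure \cite[Theorems 3.6 and 3.9]{Dunne23}. The sequel \cite{Dunne24} concerns fast computation and relies on the same theorems. We know of no earlier limit theorem for the spread dimension in which the scale grows with the sample.

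More is known for other estimators. Penrose and Yukich \cite{PY} developed a limit theory for local statistics at the scale $N^{1/n}$, by comparing the sample with a Poisson process. It gives consistency of the Levina--Bickel estimator, and of the recent estimator of Ong, Bobrowski, Reinert and Skraba \cite{OBRS}, on $C^1$ manifolds with densities bounded away from zero and infinity. Andersson \cite{Andersson} proves concentration for a Gaussian kernel estimator at a fixed point, for Lipschitz densities. Kim, Rinaldo and Wasserman \cite{KRW} study the minimax risk over all estimators under bounds on the reach, a question we do not address.

The function $\Phi$ below comes from a Poisson limit as in \cite{PY}. The theorems of that paper do not apply directly, because spread has interactions of unbounded range and because the useful scales turn out to be $o(N^{1/n})$. A further difficulty is that spread weights a region by its volume rather than its probability, so regions of very low density cannot be discarded.

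\begin{mainresult}
Let $M\subset\R^m$ be a compact Lipschitz submanifold of dimension $n\geq1$, possibly with boundary, with the Euclidean distance. Let $\mu$ have a density $f$ such that $\ln f$ is integrable with respect to volume.
\begin{enumerate}
\item We have $\G\sigma(t)\to n$ as $t\to\infty$. There is an explicit function $\Phi:(0,\infty)\to(0,1)$ such that, almost surely,
\[
\sup_{t>0}\big|\G\sigma_N(t)-\G\sigma(t)\,\Phi(N/t^n)\big|\to0 .
\]
\item Almost surely, a sequence $t_N\to\infty$ satisfies $\G\sigma_N(t_N)\to n$ if and only if $t_N=o(N^{1/n})$. At the scale where $\sigma_N=\sqrt N$, the nearest integer to $\G\sigma_N$ is $n$, except with probability at most $\exp(-N^{1-o(1)})$.
\item Integrability of $|\ln f|$ cannot be replaced by integrability of $\Psi(|\ln f|)$ for any increasing $\Psi(s)=o(s)$, even on $C^1$ manifolds.
\item If $M$ is smooth and closed and $f$ is smooth and positive, there are explicit constants $\alpha\in\R$ and $\beta>0$ such that, almost surely, whenever $t\to\infty$ and $t=o(N^{1/n})$,
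\[
\G\sigma_N(t)=n+\frac{\alpha}{t^2}-\beta\,\frac{t^n}{N}+o\Big(\frac1{t^2}+\frac{t^n}N\Big).
\]
\item The peak $\max_t\G\sigma_N(t)$ converges almost surely to $\sup_t\G\sigma(t)\geq n$. Among connected curves and surfaces as in part 4, this limit equals $n$ only for the uniform measure on a round $2$-sphere.
\end{enumerate}
\end{mainresult}

Section \ref{sec:space} treats the space itself and proves part 3. Section \ref{sec:sample} treats the sample and completes parts 1, 2 and 4. Section \ref{sec:peak} proves part 5, and shows that for Gaussian data the peak is asymptotically at least twice the dimension.

\section{The Spread Dimension of a Rectifiable Space}\label{sec:space}

Our arguments use only the measures of balls, so we work in a class larger than manifolds. For real $n>0$ put $\omega_n=\pi^{n/2}/\Gamma(n/2+1)$ and $\Omega=\Gamma(n+1)\omega_n$. A metric space is \emph{doubling} if every ball can be covered by a bounded number of balls of half the radius.

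\begin{defn}\label{def:admissible}
Let $\nu$ be a finite Borel measure on a compact metric space $M$, put $V=\nu(M)$, and let $\mu=f\nu$ be a probability measure. We call $\mu$ \emph{admissible of dimension $n$} if:
\begin{itemize}
\item[(A1)] $M$ is doubling, and there is $c>0$ with $\nu(B(x,r))\geq cr^n$ for all $x\in M$ and $0<r\leq1$;
\item[(A2)] $\mu(B(x,r))/(\omega_nr^n)\to f(x)$ as $r\to0$, for $\nu$-almost every $x$;
\item[(A3)] $\int|\ln f|\dee\nu<\infty$.
\end{itemize}
A point $x$ is \emph{regular} if $0<f(x)<\infty$ and the limit in (A2) holds at $x$.
\end{defn}

\begin{rem}
Let $M\subset\R^m$ be compact and $n$-rectifiable, with finite $n$-dimensional Hausdorff measure $\nu$. Then $\nu(B(x,r))/(\omega_nr^n)\to1$ and $\mu(B(x,r))/\nu(B(x,r))\to f(x)$ almost everywhere, for any density $f$ \cite[Theorem 16.2 and Corollary 2.14]{Mattila}. So (A2) is automatic. Condition (A1) holds for compact Lipschitz submanifolds, by which we mean sets locally bilipschitz to a half-space of $\R^n$, and for finite unions of them. Both conditions also hold for closed Riemannian manifolds with their geodesic distance.
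\end{rem}

Unless stated otherwise, $\mu$ is admissible of dimension $n$. The letters $c,C$ denote positive constants that depend only on the data in Definition \ref{def:admissible} and may change from line to line.

\subsection{The Limit of the Instantaneous Spread Dimension}

For $t\geq1$ choose a maximal $1/t$-separated subset of $M$. Assign each point of $M$ to its nearest point of this subset, breaking ties in a fixed order. This partitions $M$ into Borel \emph{cells} $Q$ with centres $z_Q$. Each cell has diameter at most $2/t$ and contains the open ball $B(z_Q,1/(2t))$. By (A1) there is $c_*>0$ with $\nu(Q)\geq c_*t^{-n}$, so there are at most $Ct^n$ cells. By doubling, the number of centres within $r/t$ of any point is bounded by a polynomial in $r$. Hence
\begin{equation}\label{eq:cells}
\sum_Qe^{-td(z_Q,y)/2}\leq C\qquad\text{for all }y\in M .
\end{equation}

The next lemma holds for every measure on $M$, and will be applied both to $\mu$ and to the sample. Parts (a) and (b) are a form of the covering lemma for kernel classifiers \cite[Chapter 10]{DGL}. Parts (c) and (d) control the derivative.

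\begin{lem}\label{lem:weights}
Let $\xi$ be a non-zero finite measure on $M$ and let $t\geq1$. Put $\mathrm{d}w=\mathrm{d}\xi/S_\xi(t,\cdot)$ and $\ell=T_\xi(t,\cdot)/S_\xi(t,\cdot)$, so that $\sigma_\xi(t)=w(M)$ and $D_\xi(t)=\int\ell\dee w$. Then:
\begin{itemize}
\item[(a)] on each cell $Q$ we have $S_\xi(t,\cdot)\geq e^{-2}\xi(Q)$, and so $w(Q)\leq e^2$;
\item[(b)] $\int e^{-td(x,y)/2}\dee w(x)\leq C$ for all $y$, and $\int S_\xi(t/2,x)\dee w(x)\leq C\xi(M)$;
\item[(c)] $\ell(x)\leq2\ln\big(S_\xi(t/2,x)/S_\xi(t,x)\big)$;
\item[(d)] for every Borel set $A$ and real $k>0$,
\[
\int_A\ell\dee w\leq Ck+2\int_A\ln^+\frac{\xi(M)}{k\,S_\xi(t,x)}\dee w(x).
\]
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from the bound on the diameter of a cell. Part (b) follows from (a), (\ref{eq:cells}) and Fubini's theorem.

The number $\ell(x)$ is the mean of $td(x,y)$ under the probability measure $e^{-td(x,y)}\dee\xi(y)/S_\xi(t,x)$. Jensen's inequality gives $e^{\ell(x)/2}\leq S_\xi(t/2,x)/S_\xi(t,x)$, which is (c). Since $\ln z\leq z$, it follows that
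\[
\ell(x)\leq\frac{2k\,S_\xi(t/2,x)}{\xi(M)}+2\ln^+\frac{\xi(M)}{k\,S_\xi(t,x)} .
\]
Integrating and using (b) gives (d).
\end{proof}

Suppose $F$ is a $C^1$ function on $[0,\infty)$ with $F(r),F'(r)=O(e^{-r/2})$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
\int F(td(x,y))\dee\mu(y)=-\int_0^\infty F'(r)\,\mu(B(x,r/t))\dee r .
\end{equation}
At a regular point $x$ the ratio $\mu(B(x,r))/r^n$ is bounded in $r$. Dominated convergence therefore gives, as $t\to\infty$,
\begin{equation}\label{eq:local}
t^n\int F(td(x,y))\dee\mu(y)\to f(x)\,n\omega_n\int_0^\infty F(r)r^{n-1}\dee r .
\end{equation}
In particular $t^n\varphi(t,x)\to\Omega f(x)$ and $t^n\tau(t,x)\to n\Omega f(x)$.

Call a cell \emph{$\delta$-light} if $\mu(Q)<\delta\nu(Q)$. By Markov's inequality, $f<2\delta$ on at least half of such a cell. The union of the $\delta$-light cells therefore has $\nu$-measure at most $\theta(\delta)=2\nu\{f<2\delta\}$. Using (A3) for the second statement, we obtain
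\begin{equation}\label{eq:light}
\#\{\delta\text{-light cells}\}\leq\frac{\theta(\delta)}{c_*}\,t^n,
\qquad \theta(\delta)\ln(1/\delta)\to0\ \text{ as }\delta\to0 .
\end{equation}

\begin{thm}\label{thm:space}
As $t\to\infty$,
\[
\frac{t^{-n}}{\varphi(t,\cdot)}\to\frac1{\Omega f}
\qquad\text{and}\qquad
\frac{t^{-n}\tau(t,\cdot)}{\varphi(t,\cdot)^2}\to\frac n{\Omega f}
\qquad\text{in }L^1(\mu).
\]
Consequently $\sigma(t)\sim Vt^n/\Omega$ and $\G\sigma(t)\to n$.
\end{thm}
\begin{proof}
Both limits hold at regular points, and $1/f\in L^1(\mu)$. Use the notation of Lemma \ref{lem:weights} with $\xi=\mu$. By Vitali's theorem it is enough to show that $t^{-n}\int_E(1+\ell)\dee w\to0$ as $\mu(E)\to0$, uniformly in $t\geq1$.

Fix $\eta\in(0,1)$ and put $k=\eta t^n$. Let $A$ be the union of the $\delta$-light cells. We can choose $\delta$, independently of $t$, so that $A$ consists of at most $k$ cells and $\int_A|\ln f|\dee\nu\leq\eta$. The function $\ln^+(1/z)$ is convex, so for each cell Jensen's inequality gives
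\[
\ln^+\frac{e^2}{k\mu(Q)}\leq\ln^+\frac{e^2}{\eta c_*}+\ln^+\frac{\nu(Q)}{\mu(Q)}
\leq C\ln\frac e\eta+\frac{t^n}{c_*}\int_Q|\ln f|\dee\nu .
\]
Summing over the cells in $A$ and using Lemma \ref{lem:weights}(a) and (d),
\[
t^{-n}\int_A(1+\ell)\dee w\leq C\eta\ln(e/\eta).
\]
Outside $A$ we have $\varphi\geq c\delta t^{-n}$. Part (d) then gives
\[
t^{-n}\int_{E\setminus A}(1+\ell)\dee w\leq C\eta+\frac C\delta\Big(1+\ln^+\frac C{\eta\delta}\Big)\mu(E).
\]
Letting $\mu(E)\to0$ and then $\eta\to0$ gives the required uniformity.
\end{proof}

\subsection{The Integrability Condition}

Theorem \ref{thm:space} can fail for a positive density. If $f$ decays at rate exactly $t$ away from a point $p$ of a curved manifold, then mass near $p$ is felt along chords at distances much greater than $1/t$. The next result uses this to show that (A3) is sharp in every dimension.

\begin{thm}\label{thm:sharp}
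Let $n\geq1$ be an integer, and let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\Psi(s)=o(s)$ as $s\to\infty$. There is a compact $C^1$ disc $M\subset\R^{n+1}$ of dimension $n$, with volume measure $\nu$, and a bounded positive density $f$, such that
\[
\int\Psi(|\ln f|)\dee\nu<\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\G\sigma(t)=\infty .
\]
\end{thm}
\begin{proof}
Take a smooth function $\chi$ on $\R^n$ that equals $1$ for $|z|\leq1$ and vanishes for $|z|\geq2$. For $k\geq3$ put $b_k(z)=\chi(z)(k-\sqrt{k^2-|z|^2})$, so that $|\nabla b_k|=O(1/k)$. Let $z_k=(2^{-k},0,\dots,0)$. Numbers $0<\eta_k\leq2^{-k-4}$ and $s_k\geq16k$ will be chosen later.

Let $M$ be the graph of $\sum_k\eta_kb_k((z-z_k)/\eta_k)$ over the closed unit ball. The summands have disjoint supports, so the series converges in $C^1$. We have $\nu(B(x,r))\asymp\min(r^n,1)$, with constants independent of the $\eta_k$. Put $p_k=(z_k,0)$. Inside $B(p_k,\eta_k)$ the manifold coincides with a sphere of radius $k\eta_k$ through $p_k$. Define $t_k=s_k/\eta_k$ and
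\[
\rho_k(y)=\min\big(|y-p_k|,\,(\eta_k-|y-p_k|)^+\big),\qquad
f=\frac1Z\exp\Big(-\sum_kt_k\rho_k\Big),
\]
where $Z$ is the normalising constant.

Fix $k$, move the origin to $p_k$, and drop the index from $\eta,s,t,\rho$. Let $U=\{x\in M:\eta/8\leq|x|\leq\eta/4\}$. For $x\in U$ and $y\in M$ put $\delta(x,y)=|x-y|+\rho(y)-|x|$. Then
\[
e^{-t|x-y|}f(y)/f(x)\leq e^{-t\delta(x,y)},
\]
with equality when $|y|\leq\eta$.

If $|y|\geq\eta/2$, then $\delta(x,y)\geq\max(|y|,\eta)-\eta/2\geq|y|/2$. If $|y|\leq\eta/2$ and $y\neq0,x$, then the triangle $0,x,y$ has circumradius at most $k\eta$. Its angle $\vartheta$ at $y$ therefore satisfies $\sin\vartheta\geq1/(16k)$. With $a=|y|$ and $b=|x-y|$, the cosine rule gives
\[
\delta(x,y)=\frac{2ab(1+\cos\vartheta)}{a+b+|x|}\geq\frac{ab\sin^2\vartheta}{2(a+b)}\geq\frac{\min(|y|,|x-y|)}{1024k^2}.
\]
The last lower bound thus holds for all $y\in M$. Hence $\varphi(t,x)/f(x)\leq C_kt^{-n}$, where $C_k$ depends only on $k$ and $n$.

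For $|y|\leq1/t$ we have $t\delta(x,y)\leq2$ and $t|x-y|\geq s/16$. Hence $\tau(t,x)/f(x)$ is at least a constant multiple of $st^{-n}$. Now
\[
D(t)\geq\int_U\frac{\tau/f}{(\varphi/f)^2}\dee\nu ,
\]
the ratio $\nu(U)/\eta^n$ is positive and depends only on $k$ and $n$, and $\sigma(t)=O(t^n)$ by Lemma \ref{lem:weights}(a). We conclude that
\[
\G\sigma(t_k)\geq\varepsilon_ks_k\eta_k^n,
\]
where $\varepsilon_k>0$ depends only on $k$ and $n$.

Set $\eta_k^n=k/(\varepsilon_ks_k)$, so that $\G\sigma(t_k)\geq k$. Since $\Psi(s)=o(s)$, we can take $s_k$ so large that $\eta_k\leq2^{-k-4}$ and $\eta_k^n\Psi(s_k)\leq2^{-k}$. On $B(p_k,\eta_k)$ we have $|\ln f|\leq|\ln Z|+s_k/2$, which is at most $s_k$ for large $k$. Outside these balls $f$ is constant. So $\Psi(|\ln f|)$ is integrable, as required.
\end{proof}

\section{Estimating Spread Dimension at Every Scale}\label{sec:sample}

Throughout this section $N\geq2$ and
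\[
\lambda=N/t^n ,
\]
which measures the typical number of sample points in a cell. The following functions describe the effect of a finite $\lambda$.

\begin{defn}
Put $\psi(u)=n\omega_n\int_0^\infty(1-e^{-ue^{-r}})r^{n-1}\dee r$, and
\begin{align*}
g(z)&=\int_0^\infty e^{-u-z\psi(u)}\dee u, &
h(z)&=\int_0^\infty z\psi(u)\,e^{-u-z\psi(u)}\dee u,\\
H(\lambda)&=\int g(\lambda f)\dee\mu, &
\Phi(\lambda)&=\frac1{H(\lambda)}\int h(\lambda f)\dee\mu .
\end{align*}
\end{defn}

For integer $n$, the number $g(z)$ is the mean of $(1+\sum_ye^{-|y|})^{-1}$, where $y$ runs over a Poisson process of intensity $z$ in $\R^n$.

\begin{lem}\label{lem:profile}
The functions $H$ and $\Phi$ are continuous on $(0,\infty)$ and take values in $(0,1)$. As $\lambda\to0$ we have $H(\lambda)\to1$ and $\Phi(\lambda)\to0$. As $\lambda\to\infty$ we have $\lambda H(\lambda)\to V/\Omega$ and $\Phi(\lambda)\to1$.
\end{lem}
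\begin{proof}
The function $\psi$ increases from $0$ to $\infty$, and
\[
e^u\psi'(u)=n\omega_n\int_0^\infty e^{-r}e^{u(1-e^{-r})}r^{n-1}\dee r
\]
increases strictly from $\Omega$. So the function $q$ defined by $q(\psi(u))=1/(e^u\psi'(u))$ decreases strictly from $1/\Omega$. Substituting $v=z\psi(u)$ gives
\[
zg(z)=\int_0^\infty e^{-v}q(v/z)\dee v,\qquad zh(z)=\int_0^\infty ve^{-v}q(v/z)\dee v .
\]
Both expressions are at most $1/\Omega$ and tend to $1/\Omega$ as $z\to\infty$. Since $\int_0^\infty(1-v)e^{-v}\dee v=0$, their difference is
\[
\int_0^\infty(1-v)e^{-v}\big(q(v/z)-q(1/z)\big)\dee v>0 .
\]
Hence $0<h<g<1$. Also $g(z)\to1$ and $h(z)\to0$ as $z\to0$. All the claims follow by bounded convergence, using $\lambda\dee\mu=\lambda f\dee\nu$ when $\lambda\to\infty$.
\end{proof}

\subsection{The Uniform Estimation Theorem}

We use the following standard inequalities, for which see \cite{BLM}.

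\begin{lem}\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(a)] (Chernoff, Rosenthal) Let $W$ be a sum of independent random variables in $[0,1]$, with $\E W=b$. For $0<\varepsilon\leq1$ and $p\geq2$,
\[
\PP(W\leq b/2)\leq e^{-b/8},\qquad \PP(|W-b|\geq\varepsilon b)\leq2e^{-\varepsilon^2b/3},
\]
and $\|W-b\|_p\leq C_p(1+\sqrt b)$.
\item[(b)] (McDiarmid) Let $Y$ be a function of $N$ independent variables that changes by at most $b$ when one variable is changed. Then $\PP(|Y-\E Y|\geq s)\leq2\exp(-2s^2/(Nb^2))$.
\end{itemize}
\end{lem}

One isolated point can change $\sigma_N$ by nearly $1$, which is too much for (b) to be useful when $\lambda$ is large. For $a\geq1$ we therefore introduce
\[
\sigma_N^a(t)=\sum_i\frac1{\max(S_i,a)},\qquad D_N^a(t)=\sum_i\frac{T_i}{\max(S_i,a)^2}.
\]
Taking $a=1$ returns $\sigma_N$ and $D_N$. The next three lemmas bound the fluctuations of these sums, find their means, and bound the effect of the truncation.

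\begin{lem}\label{lem:conc}
Let $t\geq1$ and let $Y$ be $\sigma_N^a(t)$ or $D_N^a(t)$. Deleting one sample point changes $Y$ by at most $Ca^{-1}\ln N$. Consequently
\[
\PP(|Y-\E Y|\geq s)\leq2\exp\Big(-\frac{c\,a^2s^2}{N\ln^2N}\Big).
\]
\end{lem}
\begin{proof}
By Lemma \ref{lem:weights}(c), $T_i/S_i\leq2\ln N$ in any configuration of at most $N$ points. Add a point $y$ to a configuration of $N-1$ points $x_i$, whose sums are $S_i$ and $T_i$. The new summand is at most $Ca^{-1}\ln N$. Each of $S_i$ and $T_i$ increases by at most $e_i=e^{-td(x_i,y)/2}$. So the $i$th summand of the truncated spread changes by at most $e_i/(aS_i)$, and that of the truncated derivative by at most
\[
\frac{e_i}{\max(S_i,a)^2}+\frac{2T_ie_i}{\max(S_i,a)^3}\leq\frac{1+4\ln N}{a}\cdot\frac{e_i}{S_i}.
\]
Lemma \ref{lem:weights}(b) gives $\sum_ie_i/S_i\leq C$, which proves the first claim. The second follows from Lemma \ref{lem:standard}(b).
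\end{proof}

\begin{lem}\label{lem:means}
Let $N\to\infty$ and $t\to\infty$ along any sequence.
\begin{itemize}
\item[(a)] If $\lambda\to\lambda_0\in(0,\infty)$, then $\E\sigma_N(t)/N\to H(\lambda_0)$ and $\E D_N(t)/N\to nH(\lambda_0)\Phi(\lambda_0)$.
\item[(b)] If $\lambda\to\infty$ and $1\leq a=o(\lambda)$, then $\E\sigma^a_N(t)/t^n\to V/\Omega$ and $\E D^a_N(t)/t^n\to nV/\Omega$.
\end{itemize}
\end{lem}
\begin{proof}
Write $\E_x$ for expectation given $X_1=x$. Then
\[
\frac{\E\sigma_N^a}{t^n}=\int\E_x\frac{\lambda}{\max(S_1,a)}\dee\mu(x),\qquad
\frac{\E D_N^a}{t^n}=\int\E_x\frac{\lambda T_1}{\max(S_1,a)^2}\dee\mu(x).
\]
We first dominate the integrands. Let $W_j$ be a sum of $j$ independent copies of $e^{-td(x,X_2)}$, a variable in $[0,1]$ with mean $\varphi=\varphi(t,x)$. Replacing the copies by Bernoulli variables with the same mean does not decrease the expectation of a convex function of $W_j$. Summing against the binomial distribution gives
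\[
\E\frac1{1+W_{N-1}}\leq\frac1{N\varphi},\qquad
\E\frac{1}{(1+W_{N-2})(2+W_{N-2})}\leq\frac1{N(N-1)\varphi^2}.
\]
Expand $T_1$ into its $N-1$ non-trivial terms, and for each one drop the corresponding term of $S_1$. This gives $\E_x[T_1/S_1^2]\leq(N-1)\tau\,\E(1+W_{N-2})^{-2}\leq2\tau/(N\varphi^2)$. The two integrands are therefore at most $t^{-n}/\varphi$ and $2t^{-n}\tau/\varphi^2$. These majorants converge in $L^1(\mu)$ by Theorem \ref{thm:space}, so it is enough to find the limits of the integrands at a regular point $x$.

For (a), put $F_u(r)=1-e^{-ue^{-r}}$. Let $p(u)$ and $\tilde p(u)$ be the means of $F_u(r)$ and $-rF_u'(r)$, where $r=td(x,X_2)$. The identities $1/s=\int_0^\infty e^{-us}\dee u$ and $1/s^2=\int_0^\infty ue^{-us}\dee u$ give
\begin{align*}
\E_x\frac1{S_1}&=\int_0^\infty e^{-u}(1-p(u))^{N-1}\dee u,\\
\E_x\frac{T_1}{S_1^2}&=\int_0^\infty e^{-u}(N-1)\tilde p(u)(1-p(u))^{N-2}\dee u .
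\end{align*}
By (\ref{eq:local}) and an integration by parts, $Np(u)\to\lambda_0f(x)\psi(u)$ and $N\tilde p(u)\to n\lambda_0f(x)\psi(u)$. Also $0\leq N\tilde p(u)\leq uN\tau$, and $N\tau$ is bounded. By dominated convergence the two expectations tend to $g(\lambda_0f(x))$ and $nh(\lambda_0f(x))$, which gives (a).

For (b), the variances of $S_1$ and $T_1$ are at most their means. Hence $S_1/\lambda\to\Omega f(x)$ and $T_1/\lambda\to n\Omega f(x)$ in $L^2$. On the event $S_1\geq N\varphi/2$ the ratio $\lambda/\max(S_1,a)$ is bounded. The complementary event has probability at most $e^{-(N-1)\varphi/8}$, which decays exponentially in $\lambda$. Since $S_1\geq1$, its contribution tends to zero by the Cauchy--Schwarz inequality. So the integrands tend to $1/(\Omega f(x))$ and $n/(\Omega f(x))$, as required.
\end{proof}

\begin{lem}\label{lem:sparse}
Fix $\gamma\in(0,1/2)$ and $\eta\in(0,1)$. There is $L$ such that the following holds whenever $t\geq1$, $\lambda\geq L$ and $a=\lambda^{1-\gamma}$. With probability at least $1-\exp(-N^{1-2\gamma})$,
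\[
|\sigma_N(t)-\sigma_N^a(t)|+|D_N(t)-D_N^a(t)|\leq C\eta t^n .
\]
\end{lem}
\begin{proof}
Call a cell \emph{sparse} if it contains fewer than $e^2a$ sample points. By Lemma \ref{lem:weights}(a), truncation affects only points in sparse cells. Put $k=\eta t^n/\ln\lambda$ and $\delta=2e^2\lambda^{-\gamma}/c_*$. By (\ref{eq:light}), at most $k/2$ cells are $\delta$-light when $L$ is large. Every other cell has $N\mu(Q)\geq2e^2a$.

If more than $k$ cells are sparse, then some $\lceil k/2\rceil$ cells that are not $\delta$-light are all sparse. Their union contains fewer than half its expected number of points, and this expected number is at least $e^2ak$. By Lemma \ref{lem:standard}(a) and a union bound over sets of cells, for large $L$ this has probability at most
\[
2^{Ct^n}\exp\Big(-\frac{e^2\eta\,t^n\lambda^{1-\gamma}}{8\ln\lambda}\Big)\leq\exp(-t^n\lambda^{1-2\gamma})\leq\exp(-N^{1-2\gamma}).
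\]
Otherwise, apply Lemma \ref{lem:weights}(a) and (d) to $\xi_N$ and the union $A$ of the sparse cells. Since $S_i\geq1$, and $N/k\leq\lambda^2$ for large $L$, we obtain $\int_A(1+\ell)\dee w\leq Ck\ln\lambda=C\eta t^n$, as required.
\end{proof}

Three deterministic facts allow us to pass from single scales to all scales.

\begin{lem}\label{lem:det}
\leavevmode
\begin{itemize}
\item[(a)] On any compact metric space, if probability measures $\mu_j$ converge weakly to $\mu$, then $\sigma_{\mu_j}\to\sigma$ and $D_{\mu_j}\to D$ uniformly on bounded intervals.
\item[(b)] If $|\ln t-\ln t'|\leq N^{-4}$, then $|\sigma_N(t)-\sigma_N(t')|+|D_N(t)-D_N(t')|\leq C/N$.
\item[(c)] For $t\geq1$ we have $D_N(t)^2\leq CN\big(N-\sigma_N(t/2)\big)$.
\end{itemize}
\end{lem}
\begin{proof}
For (a), the functions $S_{\mu_j}$ and $T_{\mu_j}$ are equicontinuous on $[0,L]\times M$ and converge pointwise, hence uniformly. Moreover $S_{\mu_j}\geq e^{-L\operatorname{diam}M}$ there. The integrands thus converge uniformly to continuous functions, and (a) follows.

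For (b), we have $S_i\geq1$, while $T_i$, $t\partial_tS_i$ and $t\partial_tT_i$ are $O(N)$. So both functions have derivative $O(N^3)$ with respect to $\ln t$.

For (c), put $R_i=S_{\xi_N}(t/2,X_i)\geq1$. By Lemma \ref{lem:weights}(c), $T_i/S_i\leq2\ln R_i\leq2\sqrt{R_i}\,(1-1/R_i)$. The Cauchy--Schwarz inequality gives
\[
D_N(t)^2\leq4\Big(\sum_i\frac{R_i}{S_i}\Big)\sum_i\Big(1-\frac1{R_i}\Big).
\]
The first sum is at most $CN$ by Lemma \ref{lem:weights}(b), and the second is $N-\sigma_N(t/2)$.
\end{proof}

We can now describe the spread and the spread dimension of the sample at all scales simultaneously.

\begin{thm}\label{thm:uniform}
Let $\mu$ be admissible of dimension $n$. With $\lambda=N/t^n$, put
\[
\bar\sigma_N(t)=\frac\Omega V\,\lambda H(\lambda)\,\sigma(t),\qquad
\Delta_N(t)=\Big|\frac{\sigma_N(t)}{\bar\sigma_N(t)}-1\Big|+\big|\G\sigma_N(t)-\G\sigma(t)\Phi(\lambda)\big| .
\]
For every $\varepsilon,\gamma>0$ and all sufficiently large $N$,
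\[
\PP\Big(\sup_{t>0}\Delta_N(t)>\varepsilon\Big)\leq\exp(-N^{1-\gamma}).
\]
In particular, $\sup_{t>0}\Delta_N(t)\to0$ almost surely.
\end{thm}
\begin{proof}
It is enough to prove the bound $\exp(-N^{1-3\gamma})$ for $\gamma<1/3$. Fix a small $\eta>0$, then a large $L$, and then let $N$ be large. We show that $\Delta_N\leq C\eta$ on four ranges of scales, outside certain exceptional events.

\emph{Range 1: $t\leq L$.} Here $\lambda\geq N/L^n$, so $\bar\sigma_N/\sigma\to1$ and $\Phi(\lambda)\to1$ uniformly. By Lemma \ref{lem:det}(a) it is enough that $\xi_N/N$ lies in a fixed weak neighbourhood of $\mu$. Such a neighbourhood can be specified by finitely many continuous functions. By Lemma \ref{lem:standard}(b), the exceptional event has probability exponentially small in $N$.

In the next two ranges $1\leq t\leq(LN)^{1/n}$. By Lemma \ref{lem:det}(b) it is enough to estimate $\sigma_N$ and $D_N$ on a grid of $O(N^4\ln N)$ scales in each range.

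\emph{Range 2: $t\geq L$ and $\lambda\geq L$.} Take $a=\lambda^{1-\gamma}$. For large $L$, Lemma \ref{lem:means}(b) puts $t^{-n}\E\sigma_N^a$ and $t^{-n}\E D_N^a$ within $\eta$ of $V/\Omega$ and $nV/\Omega$ throughout the range. Apply Lemma \ref{lem:conc} with $s=\eta t^n$, noting that
\[
a^2s^2/N=\eta^2N\lambda^{-2\gamma}\geq\eta^2N^{1-2\gamma},
\]
and then apply Lemma \ref{lem:sparse}. Outside the exceptional events of these lemmas,
\[
|t^{-n}\sigma_N-V/\Omega|+|t^{-n}D_N-nV/\Omega|\leq C\eta .
\]
By Theorem \ref{thm:space} and Lemma \ref{lem:profile}, $t^{-n}\bar\sigma_N$ and $\G\sigma(t)\Phi(\lambda)$ are within $\eta$ of $V/\Omega$ and $n$. Hence $\Delta_N\leq C\eta$.

\emph{Range 3: $1/L\leq\lambda\leq L$.} By compactness and continuity, the limits in Lemma \ref{lem:means}(a) are uniform in this range. Lemma \ref{lem:conc} with $a=1$ and $s=N^{1-\gamma}$ gives, uniformly,
\begin{equation}\label{eq:range3}
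\sigma_N/N=H(\lambda)+o(1),\qquad D_N/N=nH(\lambda)\Phi(\lambda)+o(1).
\end{equation}
Since $H(\lambda)$ is bounded below and $t\to\infty$ uniformly, Theorem \ref{thm:space} gives $\Delta_N=o(1)$.

\emph{Range 4: $\lambda\leq1/L$.} Here $t\geq t_1=(LN)^{1/n}$. For large $L$ the scale $t_1/2$ lies in Range 3, and $H(2^n/L)>1-\eta^2$. By (\ref{eq:range3}) and monotonicity of the spread,
\[
N\geq\sigma_N(t)\geq\sigma_N(t/2)\geq\sigma_N(t_1/2)\geq(1-\eta^2)N .
\]
Lemma \ref{lem:det}(c) now gives $\G\sigma_N(t)\leq C\eta$. For large $L$ and $N$ we also have $|\bar\sigma_N/N-1|\leq\eta$ and $\G\sigma(t)\Phi(\lambda)\leq\eta$. Hence $\Delta_N\leq C\eta$.

We have excluded polynomially many events. Each has probability at most $2\exp(-c\eta^2N^{1-2\gamma}/\ln^2N)$, so their union has probability at most $\exp(-N^{1-3\gamma})$ for large $N$. Almost sure convergence follows from the Borel--Cantelli lemma.
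\end{proof}

\begin{rem}
The power of $N$ in the probability bound cannot exceed $1$. Choose $t$ with $\sigma(t)>4$, and a ball $B$ of diameter at most $1/t$. With probability $\mu(B)^N$ the whole sample lies in $B$. Then $\sigma_N(t)\leq e$, so $\Delta_N(t)>1/4$ for large $N$.
\end{rem}

By (A2) the measure $\mu$ has no atoms, so almost surely $\sigma_N$ increases strictly from $1$ to $N$. Let $\hat t_N$ be the solution of $\sigma_N(\hat t_N)=\sqrt N$. The statistic $\G\sigma_N(\hat t_N)$ requires no knowledge of $M$, $n$ or $f$, and it is unchanged when the data are rescaled.

\begin{thm}\label{thm:window}
Let $\mu$ be admissible of dimension $n$. Almost surely, for every sequence $t_N\to\infty$,
\[
\G\sigma_N(t_N)\to n\quad\Longleftrightarrow\quad t_N=o(N^{1/n})\quad\Longleftrightarrow\quad\sigma_N(t_N)=o(N),
\]
and $\F\sigma_N(t_N)=\min(n,\ln N/\ln t_N)+O(1/\ln t_N)$. Moreover, for every $\varepsilon,\gamma>0$ and all large $N$,
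\[
\PP\big(|\G\sigma_N(\hat t_N)-n|>\varepsilon\big)\leq\exp(-N^{1-\gamma}).
\]
\end{thm}
\begin{proof}
By Theorems \ref{thm:space} and \ref{thm:uniform}, $\G\sigma_N(t_N)=n\Phi(N/t_N^n)+o(1)$. By Lemma \ref{lem:profile} this tends to $n$ exactly when $N/t_N^n\to\infty$.

For $t\geq1$ we have $\sigma(t)\asymp t^n$ and $\lambda H(\lambda)\asymp\min(\lambda,1)$. On the event $\sup\Delta_N\leq1/2$ it follows that $\sigma_N(t)\asymp\min(t^n,N)$ for $t\geq1$. This gives the second equivalence and the formula for $\F\sigma_N$. It also gives $\hat t_N^{\,n}\asymp\sqrt N$ on that event, so the last claim follows from Theorem \ref{thm:uniform}.
\end{proof}

\begin{rem}
Theorem \ref{thm:window} fails for the measures of Theorem \ref{thm:sharp}. For those measures Lemma \ref{lem:det}(a) still gives $\G\sigma_N(t)\to\G\sigma(t)$ almost surely at each fixed $t$. A diagonal argument then gives scales $t_N\to\infty$ with $t_N=o(N^{1/n})$ and $\G\sigma_N(t_N)\to\infty$ in probability.
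\end{rem}

\begin{rem}
The deterministic subsets of \cite{Dunne23} are also covered. Suppose probability measures $\xi$ and $\xi'$ have a coupling that moves no point by more than $\delta$. Distances then change by at most $2\delta$, and the definitions give
\[
\G\sigma_{\xi'}(t)\leq e^{8t\delta}\big(\G\sigma_\xi(t)+2t\delta\big),
\]
together with the same inequality with $\xi$ and $\xi'$ exchanged. Take one point from each part of a partition of $M$ into sets of equal $\mu$-measure and diameter at most $\delta$. By Theorem \ref{thm:space}, the spread dimension of this subset tends to $n$ whenever $t\to\infty$ and $t\delta\to0$. Similarly, the convergence $\G\sigma_N(t_N)\to n$ survives arbitrary displacements of the sample points of size $o(1/t_N)$ in an ambient space.
\end{rem}

\subsection{The Estimation Error on a Smooth Manifold}\label{sec:smooth}

In this subsection $M\subset\R^m$ is a smooth closed $n$-manifold with the Euclidean distance, $\nu$ is its volume, and $f$ is smooth and positive. Let $\II$ be the second fundamental form, and put $\kappa=\frac14(2|\II|^2-|\tr\II|^2)$. Define
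\[
\alpha=\frac{n+1}V\int\big(|\nabla\ln f|^2+\kappa\big)\dee\nu,\qquad
\beta=\frac{n(1-2^{-n})}{\Omega V}\int\frac{\mathrm{d}\nu}f .
\]

The first lemma rests on a weighted form of the expansion of Karp and Pinsky \cite{KP} for the volume of a small extrinsic ball. We include its derivation.

\begin{lem}\label{lem:geom}
As $t\to\infty$, $\G\sigma(t)=n+\alpha t^{-2}+O(t^{-3})$. For each smooth positive function $u$ on $M$, uniformly in $x$,
\begin{equation}\label{eq:kernel}
t^nS_{u\nu}(t,x)=\Omega u(x)+O(t^{-2}),\qquad t^nT_{u\nu}(t,x)=n\Omega u(x)+O(t^{-2}).
\end{equation}
\end{lem}
\begin{proof}
Use geodesic polar coordinates $y=\exp_x(sv)$ with $|v|=1$. Then $|y-x|=s-\frac{s^3}{24}|\II(v,v)|^2+O(s^4)$, and the volume density is $s^{n-1}(1-\frac{s^2}6\mathrm{Ric}(v,v)+O(s^3))$. The average of $|\II(v,v)|^2$ over $v$ is $(2|\II|^2+|\tr\II|^2)/(n(n+2))$. By the Gauss equation, the average of $\mathrm{Ric}(v,v)$ is $(|\tr\II|^2-|\II|^2)/n$. Integrating the Taylor expansion of $u$ gives
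\[
\int_{B(x,r)}u\dee\nu=\omega_nr^nu(x)\Big(1+\frac{K_u(x)\,r^2}{2(n+2)}+O(r^3)\Big),
\qquad K_u=\frac{\operatorname{div}\nabla u}u+\kappa .
\]
By compactness this holds uniformly for $x\in M$ and $r>0$. Substituting in (\ref{eq:layer}),
\begin{align*}
t^nS_{u\nu}&=\Omega u\Big(1+\frac{(n+1)K_u}{2t^2}+O(t^{-3})\Big),\\
t^nT_{u\nu}&=\Omega u\Big(n+\frac{(n+2)(n+1)K_u}{2t^2}+O(t^{-3})\Big).
\end{align*}
This proves (\ref{eq:kernel}). It also gives $\tau/\varphi=n+(n+1)K_ft^{-2}+O(t^{-3})$. The spread dimension is the mean of $\tau/\varphi$ under the probability measure $\mathrm{d}\mu/(\sigma\varphi)=(1+O(t^{-2}))\dee\nu/V$. Finally, integration by parts gives $\int K_f\dee\nu=\int(|\nabla\ln f|^2+\kappa)\dee\nu$.
\end{proof}

Next we compute the bias caused by sampling.

\begin{lem}\label{lem:bias}
As $t\to\infty$ and $\lambda\to\infty$,
\[
\frac{\E\sigma_N(t)}{\sigma(t)}=1-\frac{\beta+o(1)}{n\lambda},\qquad
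\frac{\E D_N(t)}{D(t)}=1-\frac{2\beta+o(1)}{n\lambda}.
\]
\end{lem}
\begin{proof}
Condition on $X_1=x$. Put $A=N\varphi$, $U=S_1/A-1$ and $U'=T_1/(N\tau)-1$. All the following estimates are uniform in $x$. By (\ref{eq:kernel}), $A\sim\Omega\lambda f(x)$, and both $\varphi(2t,x)/\varphi(t,x)$ and $\tau(2t,x)/\tau(t,x)$ tend to $2^{-n}$. We have $\E_xS_1=A+1-\varphi$ and $\E_xT_1=(N-1)\tau$, and
\begin{align*}
\operatorname{Var}_xS_1&=(N-1)\big(\varphi(2t,x)-\varphi^2\big),\\
\operatorname{Cov}_x(S_1,T_1)&=(N-1)\big(\tfrac12\tau(2t,x)-\varphi\tau\big).
\end{align*}
Therefore
\[
A\,\E_xU\to1,\quad A\,\E_xU'\to0,\quad A\,\E_xU^2\to2^{-n},\quad A\,\E_x[UU']\to2^{-n-1}.
\]
By Lemma \ref{lem:standard}(a), $U$ and $U'$ are $O(\lambda^{-1/2})$ in every $L^p$. Also $(1+U)^{-1}$ is bounded in every $L^p$, since it is at most $A$ and exceeds $2$ with probability at most $e^{-c\lambda}$. Second-order Taylor expansion thus has a remainder of mean $O(\lambda^{-3/2})$, and gives
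\[
\E_x\frac1{1+U}=1-\frac{1-2^{-n}+o(1)}A,\qquad
\E_x\frac{1+U'}{(1+U)^2}=1-\frac{2(1-2^{-n})+o(1)}A .
\]
The two ratios in the statement are the means of these expressions under $\mathrm{d}\mu/(\sigma\varphi)$ and $\tau\dee\mu/(D\varphi^2)$ respectively. Both are probability measures of the form $(1+o(1))\dee\nu/V$, and the result follows.
\end{proof}

For curves and surfaces, a fluctuation of order $N^{-1/2}$ could hide these terms. The fluctuation is in fact smaller, because the contribution of a new point is almost cancelled by its effect on its neighbours.

\begin{lem}\label{lem:fluct}
There is $t_0\geq1$ such that the following holds for each $\varepsilon>0$, with $Y=\sigma_N(t)$ or $Y=D_N(t)$. Almost surely, uniformly in $t_0\leq t\leq N^{1/n}$,
\[
t^{-n}|Y-\E Y|=O\big(N^{\varepsilon-1/2}(t^{-2}+\lambda^{-1/2})\big).
\]
\end{lem}
\begin{proof}
Let $Y^-$ be the same statistic with $X_1$ deleted. We claim that, for each $p\geq2$ and all large $N$,
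\begin{equation}\label{eq:addone}
\|Y-Y^-\|_p\leq C_p\,\lambda^{-1}(t^{-2}+\lambda^{-1/2})\ln^7N .
\end{equation}
By Lemma \ref{lem:conc} we always have $|Y-Y^-|\leq C\ln N$. This proves the claim when $\lambda\leq\ln^4N$, so assume $\lambda>\ln^4N$.

Put $k_i=e^{-td(X_1,X_i)}$ and $k_i'=td(X_1,X_i)k_i$. For the two statistics, $Y-Y^-$ equals respectively
\begin{gather*}
\frac1{S_1}-\sum_{i\geq2}\frac{k_i}{S_i(S_i-k_i)},\\
\frac{T_1}{S_1^2}+\sum_{i\geq2}\frac{k_i'}{(S_i-k_i)^2}-\sum_{i\geq2}\frac{T_ik_i(2S_i-k_i)}{S_i^2(S_i-k_i)^2}.
\end{gather*}
Let $\delta=t^{-2}+\lambda^{-1/2}\ln N$, which is small when $t_0$ and $N$ are large. Apply Lemma \ref{lem:standard}(a) conditionally on one sample point, together with (\ref{eq:kernel}) for $u=f$ and $u=1/f$. Outside an event of probability at most $CNe^{-c\ln^2N}$, all of the following hold with relative error $O(\delta)$:
\begin{gather*}
S_i\approx\Omega\lambda f(X_i),\qquad T_i\approx n\Omega\lambda f(X_i)\qquad(1\leq i\leq N),\\
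\sum_{i\geq2}\frac{k_i}{f(X_i)^2}\approx\frac{\Omega\lambda}{f(X_1)},\qquad
\sum_{i\geq2}\frac{k'_i}{f(X_i)^2}\approx\frac{n\Omega\lambda}{f(X_1)} .
\end{gather*}
The two expressions for $Y-Y^-$ then become
\[
\frac{1-1+O(\delta)}{\Omega\lambda f(X_1)}\qquad\text{and}\qquad\frac{n+n-2n+O(\delta)}{\Omega\lambda f(X_1)} .
\]
The contribution of the exceptional event decays faster than any power of $N$. This proves (\ref{eq:addone}).

Burkholder's inequality \cite{Burkholder} implies that martingale differences $m_j$ satisfy $\|\sum_jm_j\|_p\leq C_p(\sum_j\|m_j\|_p^2)^{1/2}$ for $p\geq2$. Apply it to the martingale $\E[Y\mid X_1,\dots,X_j]$. Subtracting from $Y$ the statistic with $X_j$ deleted does not change the $j$th difference, so by symmetry $\|m_j\|_p\leq2\|Y-Y^-\|_p$. Hence
\[
t^{-n}\|Y-\E Y\|_p\leq C_pN^{-1/2}(t^{-2}+\lambda^{-1/2})\ln^7N .
\]
Take $p>6/\varepsilon$. Markov's inequality and the Borel--Cantelli lemma give the result on a grid of spacing $N^{-4}$ in $\ln t$. Lemma \ref{lem:det}(b) extends it to the whole interval.
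\end{proof}

\begin{thm}\label{thm:rate}
Let $M\subset\R^m$ be a smooth closed $n$-manifold with a smooth positive density. Almost surely, for every sequence $t=t_N\to\infty$ with $t_N=o(N^{1/n})$,
\[
\G\sigma_N(t)=n+\frac\alpha{t^2}-\beta\,\frac{t^n}N+o\Big(\frac1{t^2}+\frac{t^n}N\Big).
\]
\end{thm}
\begin{proof}
By Lemmas \ref{lem:geom} and \ref{lem:bias}, the ratio $\E D_N/\E\sigma_N$ has this expansion, and $\E\sigma_N\asymp t^n$. Apply Lemma \ref{lem:fluct} with $\varepsilon=1/20$. It shows that $\G\sigma_N(t)$ differs from this ratio by $o(t^{-2})+O(N^{-19/20}t^{n/2})$.

If $t\leq N^{1/(n+4)}$, then $t^{n/2+2}\leq N^{1/2}$, and the last term is $o(t^{-2})$. Otherwise $t^{n/2}\geq N^{1/10}$, and it is $o(t^n/N)$, as required.
\end{proof}

\begin{rem}
At scales $t\asymp N^{1/(n+2)}$ the error is $O(N^{-2/(n+2)})$. When $\alpha<0$ the two leading terms have the same sign, so no sequence $t_N\to\infty$ gives an error of smaller order. This is the case for the uniform measure on the unit sphere $S^n$ with $n\geq3$, where $\kappa=n(2-n)/4$.
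\end{rem}

\section{Examples and the Peak Heuristic}\label{sec:peak}

Heuristic 1 of \cite{Dunne23} reads the dimension from either a plateau or the peak of $\G\sigma_N$. Theorem \ref{thm:window} justifies the use of the plateau that precedes the final descent to zero. The peak behaves differently.

\begin{thm}\label{thm:peak}
If $\mu$ is admissible of dimension $n$, then almost surely
\[
\max_{t>0}\G\sigma_N(t)\to P(\mu):=\sup_{t>0}\G\sigma(t)\geq n .
\]
If $\mu(B(x,r))/r^n$ is non-increasing in $r$ for every $x\in M$, then $P(\mu)=n$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:profile}, $\G\sigma(t)\Phi(N/t^n)$ is at most $\G\sigma(t)$, and tends to it at each fixed $t$. The limit now follows from Theorem \ref{thm:uniform}, and $P(\mu)\geq n$ by Theorem \ref{thm:space}.

Under the monotonicity assumption, (\ref{eq:layer}) shows that $t^n\varphi(t,x)$ is non-decreasing in $t$. Since $\tau=-t\,\partial_t\varphi$, this means $\tau\leq n\varphi$. Hence $\G\sigma(t)\leq n$ for all $t$.
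\end{proof}

The monotonicity assumption holds for the uniform measure on a convex body. By the Bishop--Gromov theorem, it also holds for the uniform measure on a closed connected manifold of non-negative Ricci curvature, with its geodesic distance. For closed curves and surfaces with the Euclidean distance, the peak is consistent in only one case.

\begin{thm}
Let $M\subset\R^m$ be a smooth closed connected manifold of dimension $n\in\{1,2\}$, with a smooth positive density. Then $P(\mu)=n$ if and only if $M$ is a round $2$-sphere and $f$ is constant.
\end{thm}
\begin{proof}
If $P(\mu)=n$, then $\alpha\leq0$ by Lemma \ref{lem:geom}. On a curve, $4\kappa$ is the squared curvature. This does not vanish identically on a closed curve, so $\alpha>0$.

On a surface, $2\kappa$ is the squared norm of the trace-free part of $\II$. So $\alpha\leq0$ forces $f$ to be constant and $M$ to be totally umbilical. It is classical that a closed connected totally umbilical surface in $\R^m$ is a round sphere in a three-dimensional affine subspace.

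Conversely, on a $2$-sphere of radius $R$ the set $B(x,r)$ has area $\pi\min(r,2R)^2$. So Theorem \ref{thm:peak} gives $P(\mu)=2$ for the uniform measure.
\end{proof}

The excess need not be small enough to disappear on rounding. Our last example is not compact, and its proof is direct.

\begin{thm}
Let $X_1,X_2,\dots$ be independent standard Gaussian points in $\R^n$. Almost surely,
\[
\liminf_{N\to\infty}\ \max_{t>0}\G\sigma_N(t)\geq2n .
\]
\end{thm}
\begin{proof}
Let $f$ be the Gaussian density, and fix an integer $t\geq2$. For $|x|\leq t/2$,
\[
\frac{\varphi(t,x)}{f(x)}=\int_{\R^n}e^{-t|z|-x\cdot z-|z|^2/2}\dee z\leq\int_{\R^n}e^{-t|z|/2}\dee z=\Omega\,(t/2)^{-n}.
\]
Almost surely $\xi_N/N\to\mu$ weakly. The $t$-Lipschitz functions $S_{\xi_N}(t,\cdot)/N$ then converge to $\varphi(t,\cdot)$ uniformly on compact sets. Hence
\[
\liminf_{N\to\infty}\sigma_N(t)\geq\int_{|x|\leq t/2}\frac{f(x)}{\varphi(t,x)}\dee x\geq\frac{(t/2)^{2n}}{n!}.
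\]
By the triangle inequality, $\sigma_N(1)\leq\sum_ie^{|X_i|}/\sum_je^{-|X_j|}$. The right side converges almost surely to a finite constant $K$. By the mean value theorem, $\G\sigma_N$ takes the value $\ln(\sigma_N(t)/\sigma_N(1))/\ln t$ somewhere in $[1,t]$. The lower limit of the peak is therefore at least
\[
\frac{2n\ln(t/2)-\ln(n!\,K)}{\ln t}.
\]
Letting $t\to\infty$ gives the result.
\end{proof}

\end{document}
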